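# Discounted Survival Games: An exact threshold for learning by mutual inverse weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-weighted survival games train a failure model and a censoring model together, each on a prediction loss weighted by the other. They have been proposed as the route to Brier-score guarantees for neural survival models, but no general learning theory for them is known. We provide one. First, the original game is inconsistent, even for correctly specified exponential regression, and no weighting of the time axis repairs it. Second, for the variant used by the survival super learner we find an explicit gain $\Gamma$ that decides consistency. All equilibria satisfy an oracle inequality when $\Gamma<1$ for convex model classes, and when $\Gamma<1/2$ for arbitrary classes. Both thresholds are exact. Third, discounting late times makes $\Gamma$ as small as desired. Alternating training then becomes accurate geometrically fast from every initialization. For neural frailty machines this gives rates of convergence for the integrated Brier score, with the censoring distribution learned inside the game.

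## 1 Introduction

Survival models are usually compared by the integrated Brier score (IBS) or the integrated negative binomial log-likelihood (INBLL) [6]. Under right censoring, both are computed by weighting observations with the inverse of the censoring survival function. That function is unknown and depends on covariates [5]. Learning it under the same criterion requires weights from the failure distribution, so each of the two problems presupposes the other.

Han et al. [7] and Westling et al. [17] independently proposed to solve both at once. Each model minimizes its own weighted loss while treating the other as fixed. The true pair of distributions is a population equilibrium of this game. It has remained unclear whether training finds that equilibrium and how errors circulate between the players. Munch and Gerds [11] note that no general guarantee seems to exist.

The same question arises in the work of Wu et al. [18] on neural frailty machines (NFM). They prove Hellinger rates for likelihood training, but evaluate by IBS and INBLL. They name survival games as the one available way to train for these criteria directly, and leave their learning theory open.

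This paper settles that question for the two games in use. Our contributions are the following.

- **The original game fails under correct specification.** With either the Brier loss or the logarithmic loss, training can be driven away from the truth as the sample grows. No time weight prevents this.
- **The super learner game has an exact threshold.** We prove finite-sample oracle inequalities below it and construct counterexamples above it, for every time weight.
- **Discounting restores consistency for all model classes.** It suffices to multiply the integrand of the super learner loss by $e^{-2\rho t}$. The guarantees cover equilibria, alternating minimization on a single sample, and online learning.
- **Game-trained NFMs have prediction guarantees.** Under proportional frailty, the excess IBS is $\widetilde O(n^{-2\beta/(2\beta+d)})$ for $\beta$-smooth components and $d$ covariates.

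## 2 Related works

### 2.1 Prediction losses under censoring

Inverse-weighted losses support oracle inequalities when a good estimate of the censoring distribution is supplied from outside [9]. With wrong weights they need not be proper [12]. Weights computed from the forecast being scored [19] can reverse model rankings, as the simulations in [8] show. The failure studied here has a different cause. In a game the weights are frozen while a player moves, and the correct weights are available in the opponent's class.

### 2.2 Games and alternating schemes

Without covariates or model restrictions, the Kaplan–Meier estimators of failure and censoring are inverse-weighted averages with respect to each other [15]. Han et al. [7] prove that the truth is stationary for every proper loss. They prove uniqueness for a discrete-time Brier game with unrestricted models. Westling et al. [17] alternate over convex combinations of two libraries, and Alberge et al. [1] use a similar feedback loop in gradient boosting. The state learner [11] replaces the game by a joint search over finite libraries. Its oracle inequality concerns the law of the censored observations.

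### 2.3 Origins of the proof techniques

Exponential weights for Volterra operators are due to Bielecki [2]. Summing the players' optimality conditions follows Rosen [13]. Our threshold is a small-gain condition in the spirit of Zames [20]. Projection onto a model class is also known to destabilize temporal-difference learning [4]. The counterexamples use standard ideas from order-preserving dynamics [10].

## 3 Methodology

### 3.1 The prediction problem

Let $\tilde T$ be the event time, $C$ the censoring time and $Z$ the covariate. We observe $n$ independent copies of $(T,\delta,Z)$, where $T=\tilde T\wedge C$ and $\delta=I(\tilde T\le C)$. The sample average is denoted $\mathbb P_n$. Put
$$S(t|z)=\mathbb P(\tilde T>t\mid Z=z),\qquad K(t|z)=\mathbb P(C>t\mid Z=z).$$
We usually suppress $Z$ from the notation.

Fix a horizon $\tau$. A *weight* is a continuous, strictly positive probability density $w$ on $[0,\tau]$. Define
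$$\langle u,v\rangle=\mathbb E\int_0^\tau w(t)\,u(t|Z)\,v(t|Z)\,dt,\qquad \|u\|^2=\langle u,u\rangle .$$
The weighted IBS of a model $f$ is $\mathbb E\int_0^\tau w(t)\{I(\tilde T>t)-f(t)\}^2dt$. It exceeds that of $S$ by exactly $\|f-S\|^2$. Constant $w$ gives the usual IBS.

### 3.2 Two inverse-weighted games

The failure player chooses $f\in\mathcal F$ to approximate $S$. The censoring player chooses $g\in\mathcal G$ to approximate $K$.

**The Graf game** [7] uses the weights of [6] and a binary loss $\ell$, either the square loss or the logarithmic loss:
$$\mathcal L_1(f;g)=\int_0^\tau w(t)\left[\frac{\ell(1,f(t))\,I(T>t)}{g(t)}+\frac{\ell(0,f(t))\,\delta I(T\le t)}{g(T)}\right]dt. \tag{1}$$

**The incidence game** regresses on an inverse-weighted label:
$$\mathcal L_1(f;g)=\int_0^\tau w(t)\{f(t)-Y^g(t)\}^2dt,\qquad Y^g(t)=1-\frac{\delta I(T\le t)}{g(T)}. \tag{2}$$
For constant $w$, this is the loss of [17] up to scaling and a term free of $f$.

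In both games, the censoring loss $\mathcal L_2(g;f)$ is obtained by exchanging $f$ with $g$ and $\delta$ with $1-\delta$.

### 3.3 Training and discounting

An *$\varepsilon$-best response* to $g$ minimizes $\mathbb P_n\mathcal L_1(\cdot\,;g)$ over $\mathcal F$ to within $\varepsilon$, and similarly for the other player. An *$\varepsilon$-equilibrium* is a pair of mutual $\varepsilon$-best responses. We omit $\varepsilon$ when it is zero. We consider three ways of training.

- **Alternating play** starts at any $g_0\in\mathcal G$. It takes $f_j$ to be an $\varepsilon$-best response to $g_{j-1}$, and $g_j$ an $\varepsilon$-best response to $f_j$. Every round uses the same sample.
- **Gradient play** applies to parametric classes. Both players simultaneously take a projected gradient step on their own empirical loss, with the opponent frozen.
- **Online play** chooses $(f_i,g_i)$ from the first $i-1$ observations and incurs the losses on the $i$th. It has regret $R$ if, for each player and each fixed model in that player's class, the expected cumulative loss exceeds that of the fixed model by at most $R$. Both losses are evaluated against the opponent's actual moves.

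The weight enters the theory through one number:
$$q(w)=\sup_{u\ne0}\ \frac{\int_0^\tau w(t)\,u(t)\int_0^t u(s)\,ds\,dt}{\int_0^\tau w(t)\,u(t)^2\,dt}. \tag{3}$$
Constant $w$ has $q=\tau/2$. The **discounted weight** $w(t)\propto e^{-2\rho t}$ has $q<1/\rho$. Appendix A gives its exact value.

## 4 Statistical guarantees

**Proof strategy.** In the incidence game, an error in $g$ at time $s$ biases the failure label only after $s$. The feedback between the players is therefore a Volterra operator, whose strength is measured by (3). A model class can undo this time ordering, because fitting a late bias may change the early predictions. Our counterexamples exploit this, and discounting limits it. The Graf game also has instantaneous feedback through $1/g(t)$, which no time weight can weaken.

**Condition 4.1 (Censoring).** $\tilde T$ and $C$ are independent given $Z$. On $[0,\tau]$ they have conditional densities $p_S$ and $p_K$, so that $S(t)=1-\int_0^tp_S$ and $K(t)=1-\int_0^tp_K$.

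**Condition 4.2 (Model classes).** The members of $\mathcal F$ and $\mathcal G$ are measurable, with values in $[\kappa,1]$ for some $\kappa>0$. For all $f\in\mathcal F$ and $g\in\mathcal G$,
$$p_S\le Lg\quad\text{and}\quad p_K\le Lf\qquad\text{on }[0,\tau].$$

If both true densities are at most $L_0$, one may take $L=L_0/\kappa$. The models may be step functions, and the classes need not contain the truth. The **gain** of the incidence game is
$$\Gamma=L\,q(w).$$

We first define the kind of failure that occurs.

**Definition 4.3 (Escape).** Let $\mathcal F=\{f_a:|a|\le r\}$ and $\mathcal G=\{g_b:|b|\le r\}$. Suppose that $(f_0,g_0)=(S,K)$ and that all other members differ from the truth. The game *escapes* if each of the following holds with probability tending to one as $n\to\infty$.

1. Exact alternating play reaches $(r,r)$ or $(-r,-r)$ in finitely many rounds, from every initial value but one.
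2. Gradient play with any sufficiently small step size converges to one of these two points, from almost every initial point.
3. For any fixed $a_0\in(0,r)$, the game restricted to $[a_0,r]^2$ has $(r,r)$ as its only equilibrium.

The first two properties give inconsistency under correct specification. The third excludes an oracle inequality with any constant, however the equilibrium is computed: the classes contain arbitrarily accurate models, while the error of the equilibrium stays fixed.

**Theorem 4.4 (Inconsistency, Graf game).** Let $\ell$ be the square loss or the logarithmic loss, and let $Z=\pm1$ with equal probability.

(a) Let $\tilde T$ and $C$ be conditionally independent exponentials with rates $2^Z$ and $2^{-Z}$. Let $f_a$ and $g_b$ be the exponential models with rates $2^ze^{az}$ and $2^{-z}e^{-bz}$, and let $w$ be constant. For every sufficiently large $\tau$, the game escapes for all small $r$.

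(b) For every $\tau$ there is a law with conditionally independent exponential times, and with $S,K\ge1/16$ on $[0,\tau]$, that has the following property. For every weight $w$, the game escapes on some pair of line segments of survival functions through the truth.

For the positive results, define the approximation errors
$$A_{\mathcal F}=\inf_{f\in\mathcal F}\|f-S\|^2,\qquad A_{\mathcal G}=\inf_{g\in\mathcal G}\|g-K\|^2,\qquad A=A_{\mathcal F}+A_{\mathcal G}.$$
Let $N_n$ be the product of the sup-norm covering numbers of $\mathcal F$ and $\mathcal G$ at radius $1/n$, with centers in the classes. For $\alpha\in(0,1/2)$, put
$$r_n=\frac{\log(2N_n/\alpha)}{\kappa^2n}.$$

**Theorem 4.5 (Oracle inequalities, incidence game).** Assume Conditions 4.1 and 4.2. Below, $C_0$ is an absolute constant.

(a) Set $\Delta=(1-\Gamma)/2$ if both classes are convex, and $\Delta=1/2-\Gamma$ otherwise. If $\Delta>0$, then with probability at least $1-\alpha$, every $\varepsilon$-equilibrium $(\hat f,\hat g)$ satisfies
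$$\|\hat f-S\|^2+\|\hat g-K\|^2\le \frac{C_0}{\Delta^2}\,(A+r_n+\varepsilon).$$

(b) Suppose $\Gamma\le\vartheta\le1/12$. With probability at least $1-\alpha$, alternating play satisfies, for every initialization and every $j\ge1$,
$$\|f_j-S\|^2\le A_{\mathcal F}+C_0\Big(\vartheta A+\frac{r_n}{\vartheta}+\varepsilon\Big)+2\cdot4^{-j}.$$

(c) Suppose $\Delta=1/2-\Gamma>0$. If online play has regret $R$, the averages $\bar f,\bar g$ of its $n$ moves satisfy
$$\mathbb E\big[\|\bar f-S\|^2+\|\bar g-K\|^2\big]\le\frac{10A}{\Delta^2}+\frac{2R}{\Delta n}.$$

Part (b) compares the weighted IBS of $f_j$ with the best weighted IBS in $\mathcal F$. As $\vartheta$ decreases, the coefficient of $A_{\mathcal F}$ tends to one and that of $A_{\mathcal G}$ tends to zero. The hypothesis of (b) holds for the discounted weight with $\rho\ge L/\vartheta$.

**Theorem 4.6 (Exactness of the thresholds).** Fix any $\tau$, $w$ and $L$. There are problems without covariates, satisfying Conditions 4.1 and 4.2, with the following properties.

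(a) If $\Gamma>1$, the classes are line segments of survival functions through the truth, and the incidence game escapes.

(b) If $\Gamma>1/2$, each class consists of the truth and one wrong survival function. The two wrong models form an equilibrium with probability tending to one.

We now apply Theorem 4.5 to NFMs [18]. An NFM is a survival function of the form
$$\exp\Big\{-G_\theta\Big(\int_0^te^{\nu(s,z)}ds\Big)\Big\},$$
where $G_\theta$ is the negative log-Laplace transform of a frailty law. The proportional frailty (PF) scheme takes $\nu=h(t)+m(z)$. The fully neural (FN) scheme leaves $\nu$ unrestricted.

**Condition 4.7 (Frailty models).** $Z\in[-1,1]^d$, and both $S$ and $K$ are NFMs of the chosen scheme on $[0,\tau]$. Their function parameters have $\beta$-Hölder norm at most $M$. Their frailty parameters lie in a compact interval $\Theta$. The functions $G_\theta$, $\partial_\theta G_\theta$ and $\log\partial_xG_\theta$ are bounded on $\Theta\times[0,\tau e^{2M}]$.

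**Corollary 4.8 (Prediction rates for NFMs).** Assume Conditions 4.1 and 4.7. Put $\bar d=d$ for PF and $\bar d=d+1$ for FN. Let $\mathcal F$ and $\mathcal G$ consist of NFMs built from the ReLU networks specified in Appendix B.3. Run at least $\log n$ rounds of alternating play in the incidence game, with $\varepsilon\le1/n$ and a fixed discount $\rho\ge12L$. With probability at least $1-1/n$, the unweighted excess IBS of the failure model is
$$O\big(n^{-2\beta/(2\beta+\bar d)}\log^3n\big).$$
The same bound holds for the excess INBLL on any fixed window $[t_1,\tau]$ with $t_1>0$.

**Remark 4.9.** The squared Hellinger rate in [18] is $\widetilde O(n^{-\beta/(\beta+\bar d)})$, for likelihood training. Corollary 4.8 concerns training by the prediction loss, and also requires a model for censoring. If $L$ is unknown, the choice $\rho=(\log\log n)/\tau$ works for large $n$ and costs a further factor $\log^2n$.

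## 5 Examples

The calculations in this section are analytic. They address two questions.

**RQ1: Do ordinary models reach the threshold?** For the unmodified super learner, $\Gamma=L\tau/2$. Theorems 4.5(a) and 4.6 give the following picture.

| Classes | Weight | All equilibria are accurate if | Counterexamples exist if |
|---|---|---|---|
| Convex | Constant | $L\tau<2$ | $L\tau>2$ |
| Arbitrary | Constant | $L\tau<1$ | $L\tau>1$ |
| Convex | Discounted | $Lq<1$, in particular $\rho\ge L$ | $Lq>1$ |
| Arbitrary | Discounted | $Lq<1/2$, in particular $\rho\ge2L$ | $Lq>1/2$ |

The simplest parametric model nearly attains the first threshold. Let $\tilde T$ and $C$ be standard exponentials, fitted by exponentials with rates $e^a$ and $e^b$. Here $L$ is close to one for small parameter intervals. By Lemma B.5, the slope of the best response at the truth is
$$\sigma=\frac{\tfrac12\{1-(1+\tau)e^{-\tau}\}^2}{\int_0^\tau t^2e^{-2t}\,dt}.$$
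This is about $0.93$ at $\tau=2$ and $1.02$ at $\tau=2.2$, and it tends to $2$ as $\tau\to\infty$. By Lemma B.4, the game escapes on small parameter intervals whenever $\sigma>1$.

**RQ2: Why do unrestricted models not show the problem?** Suppose that $\mathcal F$ is closed under replacing a model by $S$ on any measurable set of times, and likewise $\mathcal G$ with $K$. At a population equilibrium of the incidence game, each player then does at least as well as the truth at almost every $t$. These inequalities can be integrated against any weight. Choose one with $\Gamma<1/2$. Lemma B.2(i) then forces $f=S$ and $g=K$. Spurious equilibria of this game thus come from constraints that tie different times together, as shared network parameters and ensemble coefficients do.

## 6 Discussion and conclusion

That the truth is an equilibrium does not make a survival game consistent. The Graf game can fail under every time weight. The incidence game is consistent up to an exact threshold, and discounting always brings it below that threshold.

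Several limitations remain. Converting a discounted bound to the unweighted IBS costs a factor $e^{2\rho\tau}$. Appendix A shows that every weight with $\Gamma<1$ must vary by a factor exponential in $L\tau$, though weights depending on covariates might do better. The neural guarantees assume approximate best responses and do not analyze nonconvex optimization. Escape is a local instability, and we do not identify the limit of training on large parameter sets. We do not claim that the FN rate is optimal. The boundary cases $\Gamma=1$ and $\Gamma=1/2$ are left open.

## Appendix A. Examples of weight specifications

**Constant weight.** The ratio in (3) equals $\frac12(\int u)^2/\int u^2$. By the Cauchy–Schwarz inequality, $q=\tau/2$.

**Discounted weight.** Substituting $e^{-\rho t}u(t)$ for $u$ shows that $q$ is the top eigenvalue of the kernel $\frac12e^{-\rho|t-s|}$ on $[0,\tau]$. The image $y$ of a function $\phi$ under this kernel is determined by
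$$y''-\rho^2y=-\rho\phi,\qquad y'(0)=\rho y(0),\qquad y'(\tau)=-\rho y(\tau).$$
Let $x\in(0,\pi/\tau)$ solve $x\tan(x\tau/2)=\rho$. Then $\cos(x(t-\tau/2))$ is a positive eigenfunction, so it belongs to the top eigenvalue. Hence
$$q=\frac{\rho}{\rho^2+x^2}<\frac1\rho.$$

**Exponential variation is necessary.** Take $k=\lfloor L\tau/6\rfloor$ consecutive intervals $I_j$ of length $6/L$. Let $m_j$ be the average of $\log w$ on $I_j$. Insert $u=w^{-1/2}I(t\in I_j\cup I_{j+1})$ in (3), and keep only $s\in I_j$, $t\in I_{j+1}$ in the numerator. Jensen's inequality gives
$$q\ge\frac3L\,e^{(m_{j+1}-m_j)/2}.$$
Thus $\Gamma<1$ implies $\max w/\min w\ge9^{k-1}$.

## Appendix B. Proofs of theorems

### B.1 Preliminary

Write $Vu(t)=\int_0^tu(s)\,ds$, $e_f=f-S$ and $e_g=g-K$. Define the label biases
$$B_g=V(e_g\,p_S/g),\qquad B_f=V(e_f\,p_K/f).$$
Fix a reference pair $(f_*,g_*)\in\mathcal F\times\mathcal G$, and put
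$$\mathcal E=\|e_f\|^2+\|e_g\|^2,\qquad \mathcal E_*=\|e_{f_*}\|^2+\|e_{g_*}\|^2.$$
For $\eta\in(0,1]$, define
$$h_1=\int_0^\tau w\,\big[2(f-f_*)(f-Y^g)-\eta(f-f_*)^2\big]\,dt,$$
and define $h_2$ symmetrically. In the incidence game,
$$\eta h_1=\mathcal L_1(f;g)-\mathcal L_1\big(f+\eta(f_*-f);\,g\big). \tag{4}$$
Lemmas B.2 and B.3 assume Conditions 4.1 and 4.2. The absolute constant $C_0$ may change between occurrences.

### B.2 Technical lemmas

**Lemma B.1 (Volterra bounds).** For $u,v$ of finite norm,
$$\langle|u|,V|v|\rangle+\langle|v|,V|u|\rangle\le q\,(\|u\|^2+\|v\|^2),\qquad \|Vv\|\le2q\|v\|.$$

**Lemma B.2 (Population inequalities).** We have $\mathbb E[Y^g\mid Z]=S+B_g$ and $|B_g|\le LV|e_g|$. Moreover:

(i) If $\Delta=1-\eta/2-\Gamma>0$, then $\mathbb E(h_1+h_2)\ge\Delta\mathcal E-10\mathcal E_*/\Delta$.

(ii) If $\eta=1$ and $\Gamma\le\vartheta$, then
$$\mathbb Eh_1\ge(1-2\vartheta)\|e_f\|^2-(1+2\vartheta)\|e_{f_*}\|^2-4\vartheta\|e_g\|^2.$$

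The symmetric statements hold for the censoring player.

**Lemma B.3 (Uniform deviation).** Fix $\eta,\xi\in(0,1]$. With probability at least $1-\alpha$, for all $(f,g)\in\mathcal F\times\mathcal G$,
$$\mathbb Eh_1-\mathbb P_nh_1\le\xi\,(\|e_f\|^2+\|e_{f_*}\|^2)+C_0r_n/\xi,$$
and the symmetric bound holds for $h_2$.

**Lemma B.4 (Escape criterion).** Consider either game on families $(f_a,g_b)$ as in Definition 4.3. Suppose that near the origin the losses have derivatives of orders one to three in $(a,b)$ that are bounded uniformly in the observation. Suppose that the field
$$(U,W)=-(\partial_a\mathbb E\mathcal L_1,\ \partial_b\mathbb E\mathcal L_2)$$
vanishes at the origin and has Jacobian
$$J\begin{pmatrix}-1&\sigma\\ \sigma&-1\end{pmatrix},\qquad J>0,\quad\sigma>1,$$
there. Then the game escapes for all small $r$.

**Lemma B.5 (Slopes).** For smooth families through the truth, put $u=\partial_af_a|_{a=0}$ and $v=\partial_bg_b|_{b=0}$. In both games $U(0,0)=0$. Write $\partial_aU(0,0)=-J$ and $\partial_bU(0,0)=J\sigma$.

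In the incidence game,
$$J=2\|u\|^2,\qquad J\sigma=2\langle u,V(v\,p_S/K)\rangle.$$

In the Graf game, put $\chi=-v/K$. Let $c(p)=2$ for the square loss and $c(p)=1/\{p(1-p)\}$ for the logarithmic loss. Then
$$J=\langle c(S)u,u\rangle,\qquad J\sigma=\Big\langle c(S)u,\ S(t)\int_0^t\{\chi(t)-\chi(s)\}\,p_S(s)\,ds\Big\rangle.$$

### B.3 Proofs of the theorems and the corollary

**Proof of Theorem 4.4.** Both constructions are symmetric under exchanging the players and replacing $z$ by $-z$. In (b), the signs of both parameters are also reversed. The Jacobian therefore has the symmetric form in Lemma B.4.

The derivative bounds also hold. All inverse weights are bounded on $[0,\tau]$. For the logarithmic loss in (a), the derivatives in $a$ of $\log(1-e^{-\lambda e^{az}t})$ stay bounded as $t\downarrow0$, and the function itself is integrable. In (b), the perturbations vanish near $t=0$. It remains to show that $\sigma>1$.

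*Step 1: part (a).* Write $\lambda=2^z$ and $\mu=2^{-z}$. Then $u=-z\lambda te^{-\lambda t}$ and $\chi=-z\mu t$. Therefore
$$S(t)\int_0^t\{\chi(t)-\chi(s)\}\,p_S(s)\,ds=-z\mu e^{-\lambda t}\Big(t-\frac{1-e^{-\lambda t}}{\lambda}\Big).$$
Substitute $x=\lambda t$ in Lemma B.5 and let $\tau\to\infty$. This gives
$$\sigma\longrightarrow\frac{\sum_z\mu/\lambda^2}{\sum_z1/\lambda}\cdot\frac{\int_0^\infty c(e^{-x})\,xe^{-2x}(x-1+e^{-x})\,dx}{\int_0^\infty c(e^{-x})\,x^2e^{-2x}\,dx}.$$
The first factor is $(65/8)/(5/2)=13/4$.

For the square loss, the second factor is $(1/9)/(1/4)$, so the limit is $13/9$. For the logarithmic loss, use $\int_0^\infty x^2/(e^x-1)\,dx=2\zeta(3)$. The second factor is then $1-1/(2\zeta(3))$, which exceeds $1/2$. Both limits exceed one.

*Step 2: part (b).* Put $k=1/16$. Choose the exponential rates so that $(S(\tau),K(\tau))$ equals $(1/2,k)$ for $z=1$ and $(k,1/2)$ for $z=-1$.

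Let $\psi$ be a fixed nonnegative smooth bump, rescaled to have compact support in $(\tau-h,\tau)$. Put $y_1=1$ and $y_{-1}=y=\sqrt{c(1/2)/c(k)}$. Define
$$f_a=S+a\,y_z\psi,\qquad g_b=K-b\,y_{-z}\psi.$$
The derivatives of $S$ and $K$ are bounded away from zero. Hence $f_a$ and $g_b$ are survival functions on $[0,\tau]$ for small $|a|$ and $|b|$.

Here $\chi=y_{-z}\psi/K$. Let $h\downarrow0$ in Lemma B.5. The term containing $\chi(s)$ has relative size $O(h)$. The functions $w,S,K$ converge on the support of $\psi$ to their values at $\tau$, and $w(\tau)>0$ cancels from the ratio. Thus
$$\sigma\longrightarrow\frac{y\,\{c(1/2)/(4k)+2k(1-k)\,c(k)\}}{c(1/2)+y^2c(k)}=\frac12\Big(\frac y{4k}+\frac{2k(1-k)}y\Big).$$
For the square loss, $y=1$ and the limit exceeds $2$. For the logarithmic loss, $y=\sqrt{15}/8$ and the limit is $9\sqrt{15}/32>1$. Fix a small enough $h$ and apply Lemma B.4. ∎

**Proof of Theorem 4.5.** For (a) and (b), choose $f_*$ and $g_*$ with squared errors within $1/n\le r_n$ of $A_{\mathcal F}$ and $A_{\mathcal G}$.

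*Step 1: equilibria.* Take $\eta=1-\Gamma$ for convex classes and $\eta=1$ otherwise. In both cases $\Delta=1-\eta/2-\Gamma$ and $\eta\ge2\Delta$. The alternative model in (4) belongs to $\mathcal F$, and similarly for $\mathcal G$. At an $\varepsilon$-equilibrium, therefore,
$$\mathbb P_n(h_1+h_2)\le2\varepsilon/\eta\le\varepsilon/\Delta.$$
Lemma B.2(i) and Lemma B.3 with $\xi=\Delta/2$ give
$$\Delta\mathcal E-\frac{10\mathcal E_*}{\Delta}\le\frac\Delta2(\mathcal E+\mathcal E_*)+\frac{C_0r_n+\varepsilon}{\Delta}.$$
Rearranging proves (a).

*Step 2: alternating play.* Take $\eta=1$ and $\xi=\vartheta$, and put $R_0=C_0r_n/\vartheta+\varepsilon$. If $f$ is an $\varepsilon$-best response to $g$, then $\mathbb P_nh_1\le\varepsilon$. Lemmas B.2(ii) and B.3 yield
$$(1-3\vartheta)\|e_f\|^2\le(1+3\vartheta)\|e_{f_*}\|^2+4\vartheta\|e_g\|^2+R_0.$$
Since $\vartheta\le1/12$,
$$\|e_f\|^2\le(1+8\vartheta)\|e_{f_*}\|^2+6\vartheta\|e_g\|^2+2R_0. \tag{5}$$
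This inequality and its counterpart for $g$ hold on one event for all pairs. They therefore apply to all iterates, although the sample is reused.

Put $D=2\mathcal E_*+2R_0$. Since $6\vartheta\le1/2$, the squared error after each move is at most $D$ plus half the opponent's squared error. As $\|e_{g_0}\|^2\le1$, induction gives
$$\|e_{g_{j-1}}\|^2\le2D+4^{1-j}.$$
Substituting this into (5) proves (b).

*Step 3: online play.* Take $\eta=1$ and any reference pair. By (4), the expected sum of $h_1+h_2$ along the play is at most $2R$. The $i$th observation is independent of $(f_i,g_i)$, so Lemma B.2(i) applies conditionally on the past. Writing $\mathcal E_i$ for the error of the $i$th pair, we obtain
$$\Delta\sum_{i=1}^n\mathbb E\mathcal E_i\le\frac{10n\mathcal E_*}{\Delta}+2R.$$
Apply Jensen's inequality to the averages and take the infimum over reference pairs. ∎

**Proof of Theorem 4.6.** Let $\Gamma_0=1$ in (a) and $\Gamma_0=1/2$ in (b). The ratio in (3) is continuous on $L^2\setminus\{0\}$, and smooth functions with compact support in $(0,\tau)$ are dense in $L^2$ (see, for example, [16]). We can therefore choose such a function $\psi$, and a rate $\lambda<L$, with
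$$\sigma:=\lambda\langle\psi,V\psi\rangle/\|\psi\|^2>\Gamma_0.$$
Let $\tilde T$ and $C$ be independent exponentials with rate $\lambda$. Put $f_a=S+a\psi$ and $g_b=K+b\psi$.

For small $r$ and $|a|,|b|\le r$, these are survival functions on $[0,\tau]$, bounded below by $e^{-\lambda\tau}/2$. Also $p_S/g_b$ and $p_K/f_a$ converge uniformly to $\lambda$ as $r\to0$. Hence Condition 4.2 holds with the given $L$.

Since $p_S/K=\lambda$, Lemma B.5 identifies $\sigma$ as the slope. The game is symmetric, so Lemma B.4 proves (a).

For (b), take $\mathcal F=\{S,f_r\}$ and $\mathcal G=\{K,g_r\}$. We have $B_{g_r}=r\lambda V\psi+O(r^2)$ uniformly in $t$. Therefore
$$\mathbb E\mathcal L_1(f_r;g_r)-\mathbb E\mathcal L_1(S;g_r)=r^2\|\psi\|^2-2r\langle\psi,B_{g_r}\rangle=r^2\|\psi\|^2(1-2\sigma)+O(r^3).$$
This is negative for small $r$. The same holds for the censoring player. By the law of large numbers, both strict inequalities hold for the empirical losses with probability tending to one. ∎

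**Proof of Corollary 4.8.** We use the following consequence of Theorem 5 and Lemma 5 of [14]. Fix a Hölder ball on a $k$-dimensional box. For every sufficiently large integer $N\le n$, there is a class of ReLU networks with depth $O(\log n)$, width $O(N)$, and $O(N\log n)$ nonzero bounded weights, such that:

- every function in the ball is approximated in sup norm to within $O(N^{-\beta/k}+1/n)$;
- the logarithm of the sup-norm covering number at any radius $c/n$, with $c>0$ fixed, is $O(N\log^3n)$.

Use this class for each function parameter, with $N=\lceil n^{\bar d/(2\beta+\bar d)}\rceil$. Clip the outputs to $[-M,M]$, which preserves both properties. Let $\theta$ range over $\Theta$.

By Condition 4.7, the hazards of all these NFMs, and the true hazards, lie between two positive constants. Condition 4.2 thus holds with $\kappa$ and $L$ independent of $n$. The map from $(\nu,\theta)$ to the survival function is Lipschitz in sup norm. Consequently, with $\alpha=1/n$,
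$$A=O(N^{-2\beta/\bar d}+n^{-2}),\qquad r_n=O(N\log^3n/n).$$
Apply Theorem 4.5(b) with $\vartheta=1/12$. The weight is bounded above and below, so the weighted and unweighted norms are equivalent. This proves the IBS bound.

The excess logarithmic loss at $(t,z)$ is the Kullback–Leibler divergence between Bernoulli laws with means $S$ and $f$. It is at most $(f-S)^2/\{f(1-f)\}$. The hazard bounds keep $f(1-f)$ away from zero on $[t_1,\tau]$, which proves the INBLL bound. ∎

### B.4 Proofs of technical lemmas

**Proof of Lemma B.1.** Put $Q(u)=\langle u,Vu\rangle$. Applying (3) for each value of $Z$ gives
$$|Q(u)|\le Q(|u|)\le q\|u\|^2.$$
For nonnegative $u$ and $v$, the parallelogram law then gives
$$\langle u,Vv\rangle+\langle v,Vu\rangle=\tfrac12\{Q(u+v)-Q(u-v)\}\le q\,(\|u\|^2+\|v\|^2).$$
Both terms on the left are nonnegative. Hence $|\langle u,Vv\rangle|\le2q$ for all unit vectors $u,v$, which is the second claim. ∎

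**Proof of Lemma B.2.** Given $Z$, an observed event has subdensity $Kp_S$ on $[0,\tau]$. Thus
$$\mathbb E[Y^g(t)\mid Z]=1-\int_0^t\frac Kg\,p_S=S(t)+B_g(t).$$
Condition 4.2 gives $|B_g|\le LV|e_g|$. By Lemma B.1, $\|B_g\|\le2\Gamma\|e_g\|$.

Expanding $f-f_*=e_f-e_{f_*}$ in the definition of $h_1$ yields
$$\mathbb Eh_1=(2-\eta)\|e_f\|^2-2\langle e_f,B_g\rangle-2(1-\eta)\langle e_f,e_{f_*}\rangle+2\langle e_{f_*},B_g\rangle-\eta\|e_{f_*}\|^2. \tag{6}$$

For (i), add (6) to its counterpart for $h_2$. The first inequality of Lemma B.1 gives
$$\langle e_f,B_g\rangle+\langle e_g,B_f\rangle\le\Gamma\mathcal E.$$
By the Cauchy–Schwarz inequality, the remaining cross terms total at least $-(2+4\Gamma)\sqrt{\mathcal E\mathcal E_*}$. Since $\Gamma<1$ and $\Delta<1$,
$$\mathbb E(h_1+h_2)\ge2\Delta\mathcal E-6\sqrt{\mathcal E\mathcal E_*}-\mathcal E_*\ge\Delta\mathcal E-10\mathcal E_*/\Delta.$$

For (ii), set $\eta=1$ in (6). The terms involving $B_g$ total at least
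$$-4\vartheta\,(\|e_f\|+\|e_{f_*}\|)\,\|e_g\|.$$
Apply $2xy\le x^2+y^2$ to both products. ∎

**Proof of Lemma B.3.** Since $|f-Y^g|\le1/\kappa$, we have
$$|h_1|\le\frac3\kappa\int_0^\tau w\,|f-f_*|\,dt.$$
Therefore $|h_1|\le3/\kappa$ and
$$\mathbb Eh_1^2\le\frac{18}{\kappa^2}\,(\|e_f\|^2+\|e_{f_*}\|^2).$$
For a fixed pair, Bernstein's inequality [3] gives, with probability at least $1-e^{-x}$,
$$\mathbb Eh_1-\mathbb P_nh_1\le\sqrt{\frac{2x\,\mathbb Eh_1^2}{n}}+\frac{4x}{\kappa n}\le\xi\,(\|e_f\|^2+\|e_{f_*}\|^2)+\frac{13x}{\xi\kappa^2n}.$$
Take $x=\log(2N_n/\alpha)$, and a union bound over both players and the $N_n$ pairs of centers.

Moving $f$ and $g$ by at most $1/n$ in sup norm changes $Y^g$ by at most $1/(\kappa^2n)$. It changes $h_1$ by at most $C_0/(\kappa^2n)$ and $\|e_f\|^2$ by at most $2/n$. The bound therefore extends to all pairs. ∎

**Proof of Lemma B.4.** Choose $\xi\in(0,1)$ with $\sigma-\xi>1+\xi$. Let $(U_n,W_n)$ be the empirical field. Apply the law of large numbers at the origin and the bound on third derivatives. For small $r$, with probability tending to one, the following hold.

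- Throughout $[-r,r]^2$, the diagonal entries of the Jacobian of $(U_n,W_n)$ are within $\xi J$ of $-J$.
- Throughout $[-r,r]^2$, its off-diagonal entries are within $\xi J$ of $\sigma J$.
- For a fixed $a_0\in(0,r)$, both $U_n(a,a)$ and $W_n(a,a)$ have the sign of $a$ whenever $a_0\le|a|\le r$.

The last property holds because the field tends to zero at the origin and its Jacobian has row sums bounded below by a positive constant. We work on this event. Each empirical loss is then strictly convex in its own parameter.

*Step 1: the restricted game.* Consider $(a,b)\in[a_0,r]^2$ other than $(r,r)$. By symmetry, suppose $a\le b$, so that $a<r$. Then $U_n(a,b)\ge U_n(a,a)>0$, and the failure player gains by increasing $a$. At $(r,r)$ both components of the field are positive, so this point is an equilibrium. This proves property 3.

*Step 2: alternating play.* Each best-response map is continuous and nondecreasing. It equals $\pm r$ near $\pm r$. Wherever its value is interior, implicit differentiation shows that its slope is at least
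$$\sigma'=\frac{\sigma-\xi}{1+\xi}>1.$$
Let $\Psi$ be the composition that maps one censoring parameter to the next. The set where $|\Psi|<r$ is an interval whose closure lies inside $(-r,r)$. On that interval both responses are interior, so $\Psi'\ge\sigma'^2$.

It follows that $\Psi$ has exactly one interior fixed point $b^\circ$. The distance from $b^\circ$ grows geometrically until the orbit reaches $\pm r$. This proves property 1. It also shows that the only equilibria are $\pm(r,r)$ and one interior point $x^\circ$.

*Step 3: gradient play.* Choose a step size $\gamma$ with $\gamma J(1+\sigma+2\xi)<1$. Before projection, the difference of the images of two points equals their difference times an averaged Jacobian of the update. Every such matrix has:

- positive entries and a positive determinant;
- diagonal entries at most $1-\gamma J(1-\xi)<1$;
- column sums at least $1+\gamma J(\sigma-1-2\xi)>1$.

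The projected update preserves the coordinatewise order. By convexity, its fixed points are the equilibria.

Suppose some iterate is at least $x^\circ$ in both coordinates and differs from $x^\circ$. The next iterate is then at least $x^\circ+(c,c)$ for some small $c>0$. Both components of the field are positive at that point. Its orbit therefore increases to a fixed point, which must be $(r,r)$. By order preservation, the original orbit also converges to $(r,r)$. In the same way, an iterate below $x^\circ$ leads to $(-r,-r)$.

Since the matrices are nonsingular, an orbit can hit $x^\circ$ only if it starts there. In every other remaining orbit, the two coordinates of $x-x^\circ$ have strictly opposite signs at all times. A positive determinant prevents both signs from switching in one step. Each coordinate of $x-x^\circ$ therefore shrinks in absolute value by a factor at most $1-\gamma J(1-\xi)$. Such an orbit converges to $x^\circ$ and is never projected.

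Two orbits of this kind cannot start at distinct, coordinatewise ordered points. Their difference would remain nonnegative, and the sum of its coordinates would grow geometrically. The exceptional initial points thus form a Borel set that meets each vertical line at most once. By Fubini's theorem it has measure zero, which proves property 2. ∎

**Proof of Lemma B.5.** In the incidence game, Lemma B.2 gives
$$U=-2\langle\partial_af_a,\ f_a-S-B_{g_b}\rangle.$$
The second argument vanishes at the origin. Its derivatives there are $u$ in $a$ and $-V(v\,p_S/K)$ in $b$. This gives the first pair of formulas.

In the Graf game, $\partial_p\ell(y,p)=(p-y)c(p)$. The conditional means of the two inverse weights in (1) are
$$\pi_1=\frac{SK}{g_b},\qquad \pi_0=\int_0^t\frac K{g_b}\,p_S.$$
Hence
$$U=\big\langle c(f_a)\,\partial_af_a,\ \pi_1(1-f_a)-\pi_0f_a\big\rangle.$$
At the origin $\pi_1=S$ and $\pi_0=1-S$, so the second argument vanishes. Its derivative in $a$ is $-u$. Its derivative in $b$ is
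$$S(1-S)\chi(t)-S\int_0^t\chi\,p_S=S(t)\int_0^t\{\chi(t)-\chi(s)\}\,p_S(s)\,ds.$$
This gives the second pair of formulas. ∎
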